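# A Sharp Depth Limit for Boltzmann-based Exploration in Decentralized Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Boltzmann MCTS (CB-MCTS) was proposed as a remedy for the failure of Dec-MCTS on deceptive chains. We determine how long the optimally tuned algorithm takes to reach the end of a chain of depth $D$. Write the discount factor as $1/(1-\gamma)=\exp(\omega\sqrt{2aD})$, where $a$ and $c$ denote explicit constants set by the exploration rate and the branching factor. For teams of size $e^{o(D)}$, the number of iterations is $\exp((1+o(1))\sqrt{2aD})$ if $\omega>1$ and $\exp((c(1-\omega^2)+o(1))D)$ if $\omega<1$. The lower bounds hold for all temperature and entropy schedules, and an entropy weight that grows with $D$ attains them. Logarithmic schedules with constants independent of $D$ are more fragile. For $\omega>1$, a single agent attains the first rate on the D-chain if the entropy weight exceeds the temperature. However, $J\le D/4$ teammates with suitably placed fixed plans force $e^{\Omega(J)}$ iterations, and decoy rewards of any fixed size force $e^{\Omega(D)}$.

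## 1 Introduction

Decentralized Monte Carlo Tree Search (Dec-MCTS) lets each member of a team grow a private search tree, discounting old samples as its teammates change their plans (Best et al. 2019). Nguyen et al. (2026) showed that, for a fixed discount factor, its selection rule D-UCT fails on deep instances of the D-chain. Their alternative, CB-MCTS, combines a Boltzmann policy, an entropy bonus and a decaying rate of uniform exploration. They state a simple regret bound $C\exp(-kT/\log T)$ with unspecified constants, and report success on chains of depth 10 and 20 for every discount factor tested. This leaves open how far the improvement extends in depth.

For optimistic rules the dependence on depth is understood. Coquelin and Munos (2007) introduced the D-chain and bounded visit counts level by level. Orseau and Munos (2024) repaired that argument, obtaining a tower of exponentials for UCT and a double exponential for AlphaZero's rule. Boltzmann tree search was developed by Xiao et al. (2019), Dam et al. (2021) and Painter et al. (2023). The last of these introduced the entropy backup used in CB-MCTS and studied the D-chain experimentally. Their convergence guarantees concern a fixed tree. For $\epsilon$-greedy reinforcement learning with a constant rate, exponential lower bounds and the harm done by distracting rewards are known (Dann et al. 2022). Those results do not cover a rate that decays separately at every node, or a bonus that propagates through the tree.

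This paper gives matching lower and upper bounds for CB-MCTS on chains. The obstacle is its uniform exploration, which diverts a fraction $\Theta(1/\log n)$ of the $n$ visits to a node. Following Coquelin and Munos, we track counts from level to level. We find that $\log^2 n$ falls by a constant at each level, so a budget $T$ supports a depth of order $\log^2T$. Discounting caps this depth at order $\log^2\frac1{1-\gamma}$, and every further level multiplies the cost by a constant. The result is a threshold in $\gamma$ at which the optimal search time jumps from $e^{\Theta(\sqrt D)}$ to $e^{\Theta(D)}$.

We then analyze the logarithmic schedules used by Nguyen et al. They suggest that coordination amplifies deception, and they leave adversarial perturbations to future work. For any fixed schedule of this form, we construct teammates and small decoys that make the search exponentially slow. Finally, we give a chain on which Dec-MCTS is exponentially faster than CB-MCTS.

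## 2 Problem Statement

**Definition 1.** A *chain* has decision nodes $v_1,\dots,v_D$, each with $M\ge2$ children. Action 1 leads from $v_d$ to $v_{d+1}$, and $v_{D+1}$ is the *goal*, a leaf with reward 1. The other children of $v_d$ are leaves called the *exits at level $d$*, with rewards in $[0,1]$. All exits at level $d$ pay $x_d=(D-d)/D$ in the *D-chain*, and $x_d=(D-d+1)/(2D)$ in the *modified D-chain*.

The utility of a team of $N$ agents is the total reward of the distinct leaves it selects. An agent's *return* in one iteration is its marginal contribution. This is the reward of its leaf, or 0 if a sampled teammate plan ends at the same leaf.

Each agent stores, for every node $i$, a visit count $N_i$ and a mean return $\bar X_i$. An iteration of age $s$ has weight $\gamma^s$ in both. We allow $\gamma\in[1/2,1]$ and call $W=1/(1-\gamma)\in[2,\infty]$ the *memory*. Put
$$\ell(m)=\log(e+m),\qquad \lambda(m)=\min\{1,\epsilon/\ell(m)\}.$$
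At node $i$, CB-MCTS selects child $j$ with probability
$$\pi_i(j)=(1-\lambda(N_i))\rho_i(j)+\frac{\lambda(N_i)}M,\qquad \rho_i(j)\propto\exp\frac{\bar X_j+\beta(N_i)H_j}{\alpha(N_i)}.\tag{1}$$

Selection stops at a leaf or at the first unvisited child. That child is added to the tree, and a uniformly random rollout completes the trajectory. Unvisited children have a fixed default value in $[0,1]$, and all entropies $H_j$ start at 0. Once counts and means are updated, each node where (1) was used is backed up, deepest first, by
$$H_i\leftarrow\mathcal H(\pi_i)+\sum\nolimits_j\pi_i(j)H_j,$$
where $\mathcal H$ is the Shannon entropy. The *logarithmic schedule* $(\alpha_0,\beta_0)$ is $\alpha=\alpha_0/\ell$, $\beta=\beta_0/\ell$.

The *discovery time* $\tau$ is the first iteration, counted per agent, in which some agent's trajectory ends at the goal. Recommendations are drawn from simulated trajectories. Hence on the modified D-chain the simple regret satisfies
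$$\mathbb E[r_T]\ge\tfrac12\,\mathbb P(\tau>T).\tag{2}$$

Throughout, $\epsilon>0$ and $M$ are fixed, while $\gamma$ and $N$ may depend on $D\to\infty$. Two constants govern the results:
$$a=\epsilon\Big(1-\frac1M\Big),\qquad c=-\log\Big(1-\min\{1,\epsilon\}\Big(1-\frac1M\Big)\Big)\le\log M.$$

## 3 The Depth Limit of CB-MCTS

### 3.1 A Lower Bound for Every Schedule

**Theorem 1.** *For all $\eta\in(0,1)$ and $\theta\in(0,c)$ there is $C=C(\eta,\theta,\epsilon,M)$ with the following property. For all $D,T\ge2$, all $N$ and $\gamma$, all returns, and every rule for choosing $\rho$ in (1),*
$$\mathbb P(\tau\le T)\le NT\exp\Big(-\theta\Big[D-\frac{1+\eta}{2a}\log^2\min\{T,W\}-C\log^2D\Big]\Big).$$

The proof uses only the path to the goal, so the bound holds for any specified node at depth $D$ of an $M$-ary tree. It holds even if $\rho$ knows the path. With $\gamma=1$ and uniform rollouts, it also covers MENTS, BTS and DENTS as formulated by Painter et al. (2023).

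Bounding every count by $\min\{T,W\}$ gives the simpler estimate $NT\big(1-(1-\frac1M)\lambda(\min\{T,W\})\big)^D$. That estimate loses a factor $\sqrt2$ in $\log\tau$ and misses the following threshold.

**Theorem 2.** *Let $\log N=o(D)$ and $\log W/\sqrt{2aD}\to\omega\in[0,\infty]$, with $\omega\neq1$. Put*
$$\Lambda=\begin{cases}\sqrt{2aD}&\text{if }\omega>1,\\ c\,(1-\omega^2)\,D&\text{if }\omega<1.\end{cases}$$
*On any chain, with arbitrary returns in $[0,1]$:*

1. *Every schedule has $\log\tau\ge(1-o(1))\Lambda$ with probability tending to 1.*
2. *The logarithmic schedule $(1,D^3)$ has $\log\tau/\Lambda\to1$ in probability.*

Thus CB-MCTS, like Dec-MCTS, has a depth limit set by its discount factor. For fixed $\gamma$ it needs $e^{(c-o(1))D}$ iterations. If also $\epsilon\ge1$, this is $M^{(1-o(1))D}$, the cost of blind sampling. Adding $e^{o(D)}$ agents with private trees changes neither exponent.

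By (2), a bound $\mathbb E[r_T]\le C\exp(-kT/\log T)$ on the modified D-chain requires $\log(3C)/k\ge e^{(1-o(1))\Lambda}$. So no analysis can make its constants polynomial in $D$.

### 3.2 Fixed Logarithmic Schedules

The optimal schedule in Theorem 2 depends on $D$. In the absence of interference, a fixed one suffices for $\omega>1$.

**Theorem 3.** *Fix $\beta_0>\alpha_0>0$, and let $\log N=o(D)$ and $\omega>1$. Suppose that all exits at level $d$ pay $x_d$, where $0\le x_d-x_{d+1}\le1/D$. Suppose also that some agent either ignores its teammates or, before time $\tau$, samples only teammate plans that exit in the first $D^{1/3}$ levels. Then the logarithmic schedule $(\alpha_0,\beta_0)$ has $\log\tau/\sqrt{2aD}\to1$ in probability.*

This covers a single agent on the D-chain, on the modified D-chain, and on the chain whose exits all pay 0. Nguyen et al. test initial temperatures $0.01$, $0.1$, $0.5$ and $1$ on chains. Reading these as $\alpha_0$ with $\beta_0=1$, the first three satisfy $\beta_0>\alpha_0$.

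### 3.3 Teammates and Decoys

Uniform exploration also samples bad exits. This lowers the mean return of the continuing action by order $1/\ell$, which is exactly the scale that a temperature $\alpha_0/\ell$ detects. The next theorem shows that a fixed entropy weight cannot compensate.

**Theorem 4.** *Fix $\alpha_0>0$ and $\beta_0\ge0$, and consider one searching agent with this logarithmic schedule. Let $1\ge x_1\ge\dots\ge x_D\ge0$, $r\in(0,1]$ and $1\le J\le D/4$. Suppose that:*

- *every exit at level $d$ returns at most $x_d$;*
- *at each odd level $d<2J$, one fixed exit always returns $x_d$;*
- *at each even level $d\le2J$, one fixed exit, called a pit, always returns at most $x_d-r$.*

*Then there is $k=k(\epsilon,M,\alpha_0,\beta_0)>0$ such that, with probability tending to 1 uniformly in $\gamma$, $r$ and $J$,*
$$\log\tau\ge k\Big(\sqrt D+\frac{rJ}{\log(2/r)}\Big).$$

**Teammates.** On the D-chain, give an agent $J\le D/4$ teammates, where the only feasible plan of teammate $j$ is one exit at level $2j$. Marginal contributions turn these exits into pits with $r=1/2$, so $\log\tau=\Omega(\sqrt D+J)$. If $\beta_0>\alpha_0$ and $\omega>1$, the same agent has $\log\tau\sim\sqrt{2aD}$ when it ignores its teammates. For $J=\lfloor D/4\rfloor$, coordination alone therefore raises the discovery time from $e^{\Theta(\sqrt D)}$ to $e^{\Omega(D)}$.

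**Decoys.** Start from the chain whose exits all pay 0, and place a reward $r$ on one exit at each odd level. Theorem 4 with $x_d=r$ gives $\log\tau=\Omega(rD/\log(2/r))$. Decoys of any fixed size thus make the search exponentially slow, even without discounting.

### 3.4 Comparison with Dec-MCTS

D-UCT tries unvisited children first, and otherwise maximizes $\bar X_j+\sqrt{\epsilon'\log N_i/N_j}$ for a constant $\epsilon'>0$.

**Proposition 1.** *On the chain with $x_d=d/(2D)$ and $W\ge D^4$, a single agent using D-UCT has $\tau=O(D^3\log D)$.*

On this chain with $W=D^4$, Theorem 2 shows that CB-MCTS needs $e^{(c-o(1))D}$ iterations under every schedule. The proofs of all five results are in the Appendix.

## 4 Conclusion

With optimal schedules, CB-MCTS reaches the end of a chain in $\exp((1+o(1))\sqrt{2aD})$ iterations when its memory is above the threshold, and needs exponential time below it. With fixed logarithmic schedules, teammates or small decoys can force exponential time at any memory. Our upper bounds concern the discovery of the goal, and do not address the team's later agreement on a joint plan. We have no matching upper bound for $\omega=1$, for fixed schedules with $\beta_0\le\alpha_0$, or for Theorem 4.

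## Appendix: Technical Results

We first fix notation and prove four lemmas. Lemmas 1 and 2 limit how far the search can advance, Lemma 3 gives concentration, and Lemma 4 shows how far the search does advance. The proofs of the main results follow in order.

### Notations and Assumptions

Fix one agent. An iteration *reaches* every node of its trajectory. It *visits* the nodes of its selection phase, including the one it adds to the tree. It makes a *decision* at a node when it samples from (1) there. Every visit to $v_d$, except possibly the first, is a decision.

We write $N_d(t)$, $\bar X_d$, $H_d$ and $\pi_d$ for the statistics of $v_d$ after iteration $t$. They govern iteration $t+1$. The count $N_d(t)$ is nonincreasing in $d$.

Let $q(m)=(1-1/M)\lambda(m)$. This function is nonincreasing, equals $a/\ell(m)$ for large $m$, and satisfies $1-q(0)=e^{-c}$. A decision at $v_d$ exits with probability at least $q(N_d)$. A rollout move exits with probability $1-1/M\ge q(0)$.

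The *weight* at time $t$ of a set of iterations $s\le t$ is $\sum\gamma^{t-s}$. We use two elementary facts:

- If $\gamma<1$, then $1/4\le\gamma^W\le1/e$.
- The visits to a node made while its count was below $\mu$ have weight at most $\mu+1$. To see this, consider the count just after the last of them.

The constant $C$ may change from line to line. Statements involving $o(\cdot)$ are for large $D$, uniformly in levels and times.

### Preliminary Results

**Lemma 1.** *Fix $\eta\in(0,1)$ and $\theta\in(0,c)$. There are $\delta\in(0,1]$ and $C$ such that the following holds. Let $U_{i,j}$ be independent and uniform on $[0,1]$, let $Z_0=z\ge1$, and put*
$$Z_{i+1}=\#\{j\le Z_i:\ U_{i,j}>q(\delta+j-1)\}.$$
*Then $\mathbb P(Z_i\ge1)\le C\exp(-\theta[i-\phi(z)])$, where $\phi(z)=\frac{1+\eta}{2a}\log^2z$.*

*Proof.* Choose $\delta$ with $p_0:=1-q(\delta)<e^{-\theta}$, and then $K>0$ with $p_0+e^{-K}\le e^{-\theta}$. Define the nondecreasing function
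$$V(0)=0,\qquad V(n)=\exp\big(\theta\phi(n)+K\min\{n,n_0\}\big)\quad(n\ge1),$$
with $n_0$ to be chosen. We show that $\mathbb E[V(Z_1)\mid Z_0=n]\le e^{-\theta}V(n)$ for all $n$.

For large $n$, the loss $n-Z_1$ is a sum of independent indicators with mean at least $an/\ell(n)$. By Chernoff's bound, with probability $1-o(1)$ as $n\to\infty$,
$$Z_1\le n':=n\Big(1-\frac{(1-\eta/4)\,a}{\ell(n)}\Big).$$
Moreover $\phi(n)-\phi(n')\to(1+\eta)(1-\eta/4)>1$. Since $Z_1\le n$ always, the inequality holds for all $n\ge n_0$ if $n_0$ is large enough.

For $1\le n\le n_0$, we have $Z_1=n$ with probability at most $p_0$. Otherwise $V(Z_1)\le e^{-K}V(n)$. So the inequality holds here too.

Since $V(n)\ge1$ for $n\ge1$, Markov's inequality gives the lemma with $C=e^{Kn_0}$. ∎

Truncating discounted sums to a finite window is standard (Garivier and Moulines 2011). The next lemma uses nested windows, one per level, to reduce the search to the process of Lemma 1.

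**Lemma 2.** *Let $\tau$ be the agent's own discovery time. For $\eta,\theta$ as above there is $C$ such that, for all $A\ge2$, $D\ge 2$ and $d_0\le D$,*
$$\mathbb P\big(\tau\le T,\ N_{d_0}(s)\le A\ \ \forall s<\tau\big)\le T\exp\Big(-\theta\Big[D-d_0-\frac{1+\eta}{2a}\log^2A-C\log^2D\Big]\Big).$$

*Proof.* Fix $t\le T$, and let $E$ be the event that $\tau=t$ and $N_{d_0}(s)\le A$ for all $s<t$. Iteration $t$ can reach the goal without visiting $v_{d_0}$ only by a rollout. This has probability at most $M^{-(D+1-d_0)}\le e^{-\theta(D+1-d_0)}$. It remains to treat the case in which it visits $v_{d_0}$.

Take $\delta$ from Lemma 1 applied with $\eta/2$, and put $w=\lceil W\log(A/\delta)\rceil$. For $d_0\le d\le D+1$, let
$$I_d=\{s\ge1:\ t-(D+2-d)w<s\le t\}.$$
If $\gamma=1$, let $I_d=\{1,\dots,t\}$. Let $n_d$ count the iterations in $I_d$ that visit $v_{d_0}$ and reach $v_d$. Generate the move of the $j$-th of these at $v_d$ from a fresh uniform variable $U_{d,j}$, taking action 1 when $U_{d,j}$ exceeds the current exit probability. The $U_{d,j}$ are independent, and each is used at most once.

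Suppose that $E$ holds and that this $j$-th iteration $s$ lies in $I_{d+1}$. The visits to $v_d$ that precede $I_d$ contribute at most $\gamma^wA\le\delta$ to $N_d(s-1)$. Those within $I_d$ contribute at most $j-1$. The exit probability is therefore at least $q(\delta+j-1)$, and
$$n_{d+1}\le\#\{j\le n_d:\ U_{d,j}>q(\delta+j-1)\}.$$

On $E$, any $\lceil W\rceil$ consecutive iterations before $t$ contain at most $4A$ visits to $v_{d_0}$. Hence $n_{d_0}\le z:=\lceil CAD\log A\rceil$, which is also true for $\gamma=1$. The recursion is monotone in $n_d$, so $n_{d_0+i}\le Z_i$ for the process of Lemma 1 started at $z$. In the remaining case $n_{D+1}\ge1$, and therefore $Z_{D+1-d_0}\ge1$.

Finally, $(1+\eta/2)\log^2z\le(1+\eta)\log^2A+C\log^2D$. Apply Lemma 1 and sum over $t$. ∎

**Lemma 3.** *Let $Y_1,\dots,Y_T\in[0,B]$ be adapted to a filtration, with conditional means $y_s$ given the past. Let $w_s\in[0,1]$ be deterministic. With probability at least $1-2e^{-D^2}$,*
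$$\Big|\sum w_s(Y_s-y_s)\Big|\le\frac1D\sum w_sy_s+BD^3.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponentials of
$$\pm\frac1{BD}\sum w_s(Y_s-y_s)-\frac1{BD^2}\sum w_sy_s$$
are supermartingales. Apply Markov's inequality to each. ∎

From now on $\log T=O(D)$, so $\lambda(T)=\Omega(1/D)$. We apply Lemma 3 to polynomially many sequences, which are named as they occur. In each, $Y_s$ describes what iteration $s$ does from a given node onward, and the past includes its arrival at that node. The weights are either $\gamma^{t-s}\mathbf 1\{s\le t\}$ or the indicator of an interval. This makes $e^{O(D)}$ applications, so all of them hold together with probability $1-o(1)$. We call this the *good event*.

For example, apply Lemma 3 to the choice of a child $j$ of $v_d$. If $N_d(s)\le\mu$ for all $s<t$, then
$$N_j(t)\ge\frac{\lambda(\mu)}{2M}\,(N_d(t)-1)-D^3.\tag{3}$$
Taking $\mu=T$, we see that $N_d\ge D^6$ implies that every child of $v_d$ has count at least $D^4$. In particular, $N_D<D^6$ before time $\tau$.

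**Lemma 4.** *Assume the good event. Suppose that, up to time $T$, every decision with $d>D^{1/3}$ and $\log N_d\ge D^{1/4}$ exits with probability at most $(1+o(1))\,a/\ell(N_d)$. Fix $\omega',\eta>0$. Let $I\subseteq[1,T]$ be an interval with $|I|\le W$ and $\log|I|\sim\omega'\sqrt{2aD}$. Then $v_h$ is visited during $I$ for every $h\le\min\{D+1,(\omega'^2-\eta)D\}$.*

*Proof.* Let $n_d$ be the number of visits to $v_d$ during $I$, so $n_1=|I|$. Suppose that $\log n_d\ge2D^{1/4}$.

If $d\le D^{1/3}$, each decision takes action 1 with probability at least $\lambda(T)/M$. Lemma 3 gives $n_{d+1}\ge n_d/D^2$. Together, these levels lower $\log n_d$ by at most $2D^{1/3}\log D=o(\sqrt D)$.

If $d>D^{1/3}$, the $j$-th visit in $I$ sees $N_d\ge(j-1)/4$. So all but the first $n_d/\log^2n_d$ visits see $\log N_d\ge(1-o(1))\log n_d$. The exit probabilities sum to at most $(1+o(1))\,an_d/\log n_d$, and Lemma 3 gives
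$$n_{d+1}\ge n_d\Big(1-\frac{(1+o(1))\,a}{\log n_d}\Big),\qquad\text{so}\qquad\log^2n_{d+1}\ge\log^2n_d-2a-o(1).$$

By induction, $\log^2n_h\ge2a(\omega'^2D-h)-o(D)$. In the stated range of $h$ this exceeds $4\sqrt D$, so the induction continues. ∎

### Proof of Theorem 1

The root count is at most $\min\{T,W\}$ up to time $T$. Apply Lemma 2 with $d_0=1$ and $A=\min\{T,W\}$, and take a union bound over the agents. ∎

### Proof of Theorem 2

For part 1, fix $\zeta\in(0,1)$ and apply Theorem 1 with $\log T=(1-\zeta)\Lambda$. If $\omega>1$, the bracket is $\Omega(D)$ for small $\eta$, while $NT=e^{o(D)}$. If $\omega<1$, the bracket is at least $(1-(1+\eta)\omega^2-o(1))D$, and we take $\eta$ near 0 and $\theta$ near $c$. In both cases $\mathbb P(\tau\le T)\to0$.

For part 2, fix an agent. For the budgets $T$ chosen below, we assume the good event and $\tau>T$, and derive a contradiction.

Once a decision has been made at $v_{d+1}$, its entropy satisfies
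$$H_{d+1}\ge\mathcal H(\pi_{d+1})\ge1-\max_j\pi_{d+1}(j)\ge\lambda(T)/M=\Omega(1/D).$$
Each exit $j$ at level $d$ then has $\rho_d(j)\le\exp(\ell(T)-D^3H_{d+1})=e^{-\Omega(D^2)}$. Therefore
$$1-\pi_d(1)\le q(N_d)+e^{-D}.\tag{4}$$
If $\log N_d\ge D^{1/4}$, then (3) shows that $d<D$ and that a decision has been made at $v_{d+1}$. So the hypothesis of Lemma 4 holds.

*Case $\omega>1$.* Fix $\omega'\in(1,\omega)$ and take $T=\lceil\exp(\omega'\sqrt{2aD})\rceil\le W$. Lemma 4 with $I=[1,T]$ shows that the goal is visited, a contradiction. Now let $\omega'\downarrow1$.

*Case $\omega<1$.* Fix $\eta>0$ and put
$$h=\max\{1,\lfloor(\omega^2-\eta)D\rfloor\},\qquad R=\lceil e^{c(D-h)+\eta D}\rceil,\qquad T=R\lfloor W\rfloor.$$
Each of the $R$ consecutive intervals of length $\lfloor W\rfloor$ contains a visit to $v_h$. This follows from Lemma 4, and is trivial if $h=1$. So at least $R-1$ decisions are made at $v_h$.

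Consider an iteration that makes such a decision, and let $v_f$ be the deepest chain node then in the tree. By (4), the iteration takes action 1 with probability at least $e^{-c}-e^{-D}$ at each level $d\le f-2$. At levels $f-1$ and $f$ this probability is at least $\lambda(T)/M$. It therefore adds $v_{f+1}$ to the tree with conditional probability at least $e^{-c(D-h)}/D^3$.

By Lemma 3, more than $D$ chain nodes are added, which is impossible. Since $\log T\le(c(1-\omega^2)+(c+1)\eta+o(1))D$, letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Theorem 3

The lower bound is part 1 of Theorem 2. For the upper bound, fix $\omega'\in(1,\omega)$ and $T=\lceil\exp(\omega'\sqrt{2aD})\rceil$. Consider the agent in the statement, and assume the good event and $\tau>T$. It suffices to verify the hypothesis of Lemma 4.

We consider only levels $d>D^{1/3}$, where returns equal rewards. Write $\kappa=\beta_0/\alpha_0>1$ and $L_d=\ell(N_d)=O(\sqrt D)$.

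**Step 1: exits have a small advantage.** For a visit to $v_{d+1}$, let $Y\le D$ be the number of moves its trajectory makes from there. Its return is at least $x_d-Y/D$. Each move exits with probability at least $q(T)=\Omega(D^{-1/2})$, so $Y$ has conditional mean $O(\sqrt D)$. Lemma 3 with $B=D$ gives
$$x_d-\bar X_{d+1}\le O(D^{-1/2})+D^3/N_{d+1}.$$
If $N_d\ge D^6$, then by (3) all children of $v_d$ have been visited and $N_{d+1}\ge D^4$. Every exit $j$ then satisfies
$$\rho_d(j)/\rho_d(1)\le\exp\big(CL_d/\sqrt D-\kappa H_{d+1}\big).\tag{5}$$

**Step 2: the entropy is large.** Fix $u,u'$ with $1/\kappa<u<u'<1$, and let
$$\psi(L)=u\max\{0,\log(L/\log^2D)\}.$$
We claim that at all times up to $T$:

- (i) $H_d\ge\psi(L_d)$;
- (ii) $\pi_d(1)\ge1/(2M)$ if $N_d\ge D^6$.

We use induction on time and, at each time, downward induction on $d$. Both claims are trivial if $N_d<D^6$, which covers $d=D$. So let $N_d\ge D^6$, and write $L=L_d$ and $H=H_{d+1}$.

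The visits to $v_d$ made at counts below $D^6$ have weight at most $D^6+1$. Claim (ii) at earlier times and Lemma 3 give
$$N_{d+1}\ge\frac{N_d-D^6-1}{4M}-D^3.$$
If $L>\log^2D$, it follows that $L_{d+1}\ge L-\log(5M)$. Claim (i) at level $d+1$ then yields
$$H\ge\psi(L)-C/L.\tag{6}$$
This inequality is trivial if $L\le\log^2D$.

If $L\le D^{1/3}$, the term $CL/\sqrt D$ in (5) is $o(1)$. Otherwise that term is $O(1)$, and $H\to\infty$ by (6). Since $\kappa>1$, in both cases
$$\rho_d(j)/\rho_d(1)\le(1+o(1))e^{-H}.\tag{7}$$
Hence $\rho_d(1)\ge1/(2M)$, which proves (ii).

For (i), we may assume $L>\log^2D$. If the last iteration did not visit $v_d$, then $H_d$ is unchanged and $L$ has not increased, so (i) persists. Otherwise
$$H_d=\mathcal H(\pi_d)+(1-p)H,\qquad\text{where } p=1-\pi_d(1)\ge a/L.$$
By (7), every exit has $\pi_d(j)\le\epsilon/L+(1+o(1))e^{-H}$.

If $H\ge u'\log L$, then $p=o(1)$, and $H_d\ge(1-p)H\ge u\log L\ge\psi(L)$.

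If $H<u'\log L$, then $\epsilon/L=o(e^{-H})$, so $\pi_d(j)\le(1+o(1))e^{-H}$. Write
$$H_d-H=(1-p)\log\frac1{1-p}+\sum_{j\ne1}\pi_d(j)\Big(\log\frac1{\pi_d(j)}-H\Big).$$
By (ii), the right side is at least $(1-p)p-o(p)\ge p/(3M)$. Since $\pi_d(j)\le p$, it is also at least $p(\log(1/p)-H)$. If $p\ge(\log L)/L$, use the first bound. Otherwise the second gives
$$H_d-H\ge\frac aL\big((1-u')\log L-\log\log L\big).$$
Either way $H_d-H=\Omega((\log L)/L)$, which exceeds the loss $C/L$ in (6). This proves (i).

**Step 3: conclusion.** If $\log N_d\ge D^{1/4}$, then (5) and (6) give
$$\rho_d(j)=O\big((L_d/\log^2D)^{-\kappa u}\big)=o(1/L_d),$$
because $\kappa u>1$. The exit probability is therefore $(1+o(1))\,a/L_d$. Lemma 4 shows that the goal is visited by time $T$, a contradiction. Now let $\omega'\downarrow1$. ∎

### Proof of Theorem 4

Put $G=rJ/\log(2/r)\le D/2$. If $G\le\sqrt D$, Theorem 1 gives the result. So let $G>\sqrt D$ and $T=\lfloor e^{2kG}\rfloor\le e^{kD}$, with $k$ small. Define
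$$m_d=\max\{N_d(t):\ t\le T,\ t<\tau\},$$
which is nonincreasing in $d$.

We show that $m_{2J+1}<D^7$ on the good event. Lemma 2 with $d_0=2J+1$, $A=D^7$ and $\theta=c/2$ then gives
$$\mathbb P(\tau\le T)\le e^{kD-cD/4+O(\log^2D)}+o(1)=o(1).$$
So assume the good event, and suppose for a contradiction that $m_{2J+1}\ge D^7$.

**Step 1: blocks.** Let $d_0=1$. Let $d_{i+1}$ be the first level $d>d_i$ with $m_d<m_{d_i}/2$, or $2J+1$ if that comes first. Stop at $d_K=2J+1$. Put $\mu_i=m_{d_i}$, put $b_i=d_{i+1}-d_i$ for $i<K$, and put $b_K=D$. Then
$$\sum_{i<K}b_i=2J,\qquad\mu_h\le2^{1+i-h}\mu_i\quad(i\le h\le K),\qquad K\le\log_2T.$$
In Steps 2 and 3 we prove that, for every $i<K$,
$$rb_i\le C\sum_{h=i}^K2^{i-h}(1+\log b_h).\tag{8}$$
This is trivial if $b_i<4$, so assume $b_i\ge4$.

**Step 2: crossing a long block requires high entropy.** Write $\mu=\mu_i$. Let $d$ be the odd member of $\{d_i,d_i+1\}$, and let $d'=d_{i+1}-1$. The levels in $(d,d']$ contain at least $b_i/4$ pits. Choose $t\le T$ with $t<\tau$ and $N_{d'}(t)\ge\mu/2$. All weights below are taken at time $t$.

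Call an iteration $s\le t$ *ripe* if $N_{d'}(s-1)\ge\mu/4$. The ripe visits to $v_{d'}$ have weight at least $\mu/4-1$, and each of them takes action 1 at $v_d$.

At the start of a ripe iteration, the counts of $v_d,\dots,v_{d'}$ all lie in $[\mu/4,\mu]$. By (3), each pit in $(d,d']$ has count at least $\lambda(\mu)\mu/(16M)$, and all exits at level $d$ have been visited. Every return through $v_{d+1}$ so far is at most $x_d$, and those from pits are at most $x_d-r$. Hence
$$x_d-\bar X_{d+1}\ge\frac{rb_i\lambda(\mu)}{64M}.$$
We have $\ell(N_d)\ge\ell(\mu)/2$ and $\lambda(\mu)\ell(\mu)=\epsilon$. Comparing action 1 with the exit that returns $x_d$ gives
$$\rho_d(1)\le\exp\frac{\beta_0H_{d+1}-g}{\alpha_0},\qquad g=\frac{\epsilon rb_i}{128M}.$$

If $g<2\alpha_0\log40$, then (8) holds. Otherwise every ripe iteration has $\beta_0H_{d+1}>g/2$ or $\pi_d(1)\le1/20$. By Lemma 3, the decisions that take action 1 at $v_d$ while $\pi_d(1)\le1/20$ have weight at most $\mu/16$. So the visits to $v_{d+1}$ with $\beta_0H_{d+1}>g/2$ have weight at least $\mu/8$. It follows that
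$$\frac{g\mu}{16}\le\beta_0S,\qquad\text{where } S=\sum_{s\le t,\ s\text{ visits }v_{d+1}}\gamma^{t-s}H_{d+1}(s-1).\tag{9}$$

**Step 3: high entropy requires deep visits.** Consider the walk from $v_{d+1}$ that uses at each node the policy from that node's last backup. It stops at a leaf or at a node with no backup. Unrolling the backup shows that $H_{d+1}$ is the entropy of its endpoint.

Let $Q$ be the law of this walk and $Y$ its number of moves. If $v_{d+1}$ has no backup, then $H_{d+1}=0$. Otherwise $Y\ge1$, and at most $M$ endpoints have $Y=y$. Gibbs' inequality with masses $1/(My(y+1))$ gives
$$H_{d+1}\le\log(2M)+2\,\mathbb E_Q\log Y\le\log(2M)+2\sum_{y=1}^{D-d}\frac{Q(\text{the walk gets to }v_{d+1+y})}y.\tag{10}$$

The stored policies differ from the current ones only because counts have decayed. Call a visited node *stale* if more than $W/D^2$ iterations have passed since its last visit. At a node that is not stale, $\ell(N_j)$ has changed by $O(D^{-2})$. The probability of action 1 has then changed by a factor $1+O(D^{-2})$, since it is at least $\lambda/M$. Multiplying along the path, up to the first stale node if there is one, we obtain
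$$Q(\text{the walk gets to }v_{d+1+y})\le2P(\text{visit }v_{d+1+y})+2P(\text{visit a stale node}).\tag{11}$$
Here $P$ is the law of the current iteration given its arrival at $v_{d+1}$.

Visits that find a given node stale are more than $W/D^2$ iterations apart. Their weight is thus at most $1/(1-e^{-1/D^2})\le2D^2$, or $2D^3$ over all chain nodes.

Substitute (11) into (10) and sum over the visits to $v_{d+1}$. Lemma 3 lets us replace the conditional probabilities by the events themselves, which gives
$$S\le\mu\log(2M)+4\sum_{y=1}^{D-d}\frac{2N_{d+1+y}(t)+8D^3}y\le C\mu+8\sum_{y=1}^{D-d}\frac{m_{d_i+y-1}}y.$$
Group the last sum by blocks, treating the levels from $2J+1$ onward as block $K$. Block $h$ contributes at most $\mu_h(1+\log b_h)$. Together with (9) and $\mu_h\le2^{1+i-h}\mu$, this proves (8).

**Step 4: summing over blocks.** Summing (8) over $i<K$ gives, for some $C\ge1$,
$$2rJ\le C\sum_{h=0}^K(1+\log b_h).$$
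For $h<K$, use $1+\log b\le zb+\log(1/z)$ with $z=r/(2C)$. This gives
$$rJ\le CK\log(2C/r)+C(1+\log D).$$
Dividing by $\log(2/r)$ and using $K\le\log_2T$, we obtain $G\le C'(kG+\log D)$, where $C'$ does not depend on $k$. For $k<1/(2C')$ this contradicts $G>\sqrt D$. ∎

### Proof of Proposition 1

Let $T=\lceil CD^3\log D\rceil=o(W)$, and suppose that $\tau>T$. Every return through $v_{d+1}$ is at least $x_d+1/(2D)$, and all bonuses are nonnegative. So an exit that has already been visited is selected only if its bonus is at least $1/(2D)$. This requires its count to be at most $4\epsilon'D^2\log T$.

Since $T\le W$, each count is at least a quarter of the number of visits. Each exit therefore receives at most $16\epsilon'D^2\log T+1$ visits. Every iteration visits an exit or adds a chain node, so
$$T\le D+MD\,(16\epsilon'D^2\log T+1).$$
This fails when $C$ is a large enough constant and $D$ is large. ∎
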